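# A short proof of the integration theorem for epi-pointed functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Benoist and Daniilidis: for a proper, lower semicontinuous, epi-pointed function on $\mathbb{R}^d$, Rockafellar's integration formula applied to the Fenchel subdifferential returns the closed convex hull. The proof uses only the Weierstrass theorem and one telescoping sum. It covers, more generally, every proper lower semicontinuous function $f$ on $\mathbb{R}^d$ having an affine minorant $b$ such that $f-b$ tends to $+\infty$ at infinity.

**Key words** Fenchel subdifferential, convex integral, closed convex hull, epi-pointed function.

**AMS subject classification** *Primary* 52A41, 47H05; *Secondary* 26B25.

**Abbreviated title** Integration of epi-pointed functions

## 1 Introduction

A proper lower semicontinuous (lsc) convex function can be rebuilt from its Fenchel subdifferential and its value at one point where it has a subgradient. Rockafellar [10] does this by taking a supremum over finite chains of points and subgradients. His formula still makes sense for a nonconvex function $f$ having a subgradient somewhere, and it then defines a convex minorant $\widehat f$ of $f$. One would like to know when $\widehat f$ is the closed convex hull $\overline{\mathrm{co}}\,f$.

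For proper lsc functions on $\mathbb{R}^d$, the equality $\widehat f=\overline{\mathrm{co}}\,f$ was obtained by Bachir, Daniilidis and Penot [1] in the strongly coercive case. Benoist and Daniilidis [2, Theorem 6] extended it to all epi-pointed functions, and showed that it can fail in $\mathbb{R}^2$ without this assumption. Their proof has two stages. First, Rockafellar's theorem is applied to conjugate functions, which yields a refined chain formula for $\overline{\mathrm{co}}\,f$. Second, chains for $\overline{\mathrm{co}}\,f$ are converted into chains for $f$. This uses the description of $\partial(\overline{\mathrm{co}}\,f)$ by convex combinations and asymptotic directions due to Benoist and Hiriart-Urruty [4, Theorem 4.6].

Later work has pursued infinite-dimensional versions. These proceed through a refinement of Rockafellar's formula in spaces with the Radon–Nikodym property [3], or through formulas for the subdifferential of the conjugate ([5], extended in [6]) or of the closed convex hull [9].

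The purpose of this note is to prove the theorem of [2] without either of its two stages. We build the chains for $f$ directly, choosing *equally spaced subgradients* on a segment and letting the corresponding points fall where they may. The error of such a chain telescopes and is of order $1/n$, where $n$ is the number of steps. We use no integration theorem for convex functions, no asymptotic analysis, and no subdifferential other than that of $f$. We know of no earlier proof this elementary, although we have made a detailed comparison only with [2].

The ingredients have precedents. Working with slopes at which the supremum defining $f^*$ is attained is an idea of [2], and the growth estimate in Lemma 2 is a standard consequence of epi-pointedness (see [4]). The telescoping estimate is the classical comparison of the left and right Riemann sums of a monotone function, made here in the space of slopes. Elementary proofs for convex functions can be found in [7] and [8].

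Section 2 contains the definitions and two immediate observations. The proof occupies Section 3.

## 2 The convex integral

In what follows, $f:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is lsc and proper, that is, not identically $+\infty$. Its conjugate and its closed convex hull are

$$f^*(x^*)=\sup_{x\in\mathbb{R}^d}\{\langle x^*,x\rangle-f(x)\},\qquad \overline{\mathrm{co}}\,f(x)=\sup_{x^*\in\mathbb{R}^d}\{\langle x^*,x\rangle-f^*(x^*)\}.$$

We write $\operatorname{dom}f^*$ for the set where $f^*$ is finite. An affine function $\langle x^*,\cdot\rangle-c$, whose *slope* is $x^*$, minorizes $f$ exactly when $c\ge f^*(x^*)$. Hence

$$\overline{\mathrm{co}}\,f=\sup\{a:\ a\text{ is an affine minorant of }f\}.\tag{1}$$

The Fenchel subdifferential $\partial f(x)$ is empty if $f(x)=+\infty$. Otherwise it consists of the vectors $x^*$ satisfying

$$f(z)\ge f(x)+\langle x^*,z-x\rangle\quad\text{for all }z\in\mathbb{R}^d.\tag{2}$$

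Given a point $x_0$ with $\partial f(x_0)\neq\emptyset$, the *convex integral* of $\partial f$ based at $x_0$ is

$$\widehat f(x)=\sup\Big\{f(x_0)+\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\}.\tag{3}$$

Here the supremum runs over all $n\ge1$, all points $x_1,\dots,x_n$, and all $x_i^*\in\partial f(x_i)$, $0\le i\le n$.

Each expression in braces is affine in $x$. Adding the inequalities (2) along the chain $x_0,\dots,x_n,x$ shows that it is at most $f(x)$. By (1), therefore,

$$\widehat f\le\overline{\mathrm{co}}\,f.\tag{4}$$

## 3 Epi-pointed functions

To reverse (4), we must show that $\widehat f$ lies above every affine minorant of $f$. We begin with the minorants from which $f$ moves away at infinity.

**Definition 1** *The function $f$ is* epi-pointed *([4]) if $\operatorname{dom}f^*$ has nonempty interior. We call an affine minorant $b$ of $f$* admissible *if $f(x)-b(x)\to+\infty$ as $\|x\|\to\infty$.*

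Epi-pointedness enters only through the next lemma.

**Lemma 2** *If $f$ is epi-pointed, then it has an admissible minorant.*

**Proof** Let $e_1,\dots,e_d$ be the standard basis. Choose $y^*$ and $r>0$ such that $f^*$ is finite at the $2d$ points $y^*\pm re_j$, and let $M$ be the largest of these values. Then $f(x)\ge\langle y^*\pm re_j,x\rangle-M$ for all $x$, all $j$ and both signs, so that

$$f(x)\ge\langle y^*,x\rangle-M+r\max_j|\langle e_j,x\rangle|.$$

Thus $b=\langle y^*,\cdot\rangle-M$ is admissible. $\square$

**Lemma 3** *Let $b$ be an admissible minorant of the proper lsc function $f$.*

*(i) The slope of $b$ belongs to $\partial f(y)$ for some $y\in\mathbb{R}^d$.*

*(ii) For every affine minorant $a$ of $f$ and every $t\in(0,1]$, the function $(1-t)a+tb$ is an admissible minorant of $f$.*

**Proof** The function $f-b$ is proper, lsc, and tends to $+\infty$ at infinity. By the Weierstrass theorem it attains a finite minimum at some point $y$. This is (2) at $y$ for the slope of $b$, and (i) follows. For (ii), the inequality $a\le f$ gives

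$$f-\big((1-t)a+tb\big)\ge t(f-b)\ge0.\qquad\square$$

We can now prove the theorem.

**Theorem 4** *Let $f:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ be proper and lsc. Suppose that $f$ is epi-pointed or, more generally, that it has an admissible minorant. Then $f$ has a subgradient at some point, and for every base point $x_0$ with $\partial f(x_0)\neq\emptyset$,*

$$\widehat f=\overline{\mathrm{co}}\,f.$$

**Proof** By Lemma 2 and Lemma 3(i), admissible minorants and base points exist. Fix a base point $x_0$ and $x_0^*\in\partial f(x_0)$. Then $a_0=f(x_0)+\langle x_0^*,\cdot-x_0\rangle$ is an affine minorant of $f$.

We first show that $\widehat f\ge b$ for every admissible minorant $b$. Let $y^*$ be the slope of $b$, and fix $y$ with $y^*\in\partial f(y)$. For $n\ge1$, put

$$u^*=\frac{y^*-x_0^*}{n},\qquad x_i^*=x_0^*+iu^*\quad(1\le i\le n).$$

For $0<i<n$, the vector $x_i^*$ is the slope of $(1-\frac in)a_0+\frac in b$, so Lemma 3 provides a point $x_i$ with $x_i^*\in\partial f(x_i)$. Since $x_n^*=y^*$, we may take $x_n=y$.

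For $0\le i<n$, inequality (2) at $x_{i+1}$ gives

$$f(x_{i+1})-f(x_i)\le\langle x_{i+1}^*,x_{i+1}-x_i\rangle=\langle x_i^*,x_{i+1}-x_i\rangle+\langle u^*,x_{i+1}-x_i\rangle.$$

When we sum over $i$, both the left side and the last term telescope:

$$f(y)-f(x_0)\le\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle u^*,y-x_0\rangle.$$

Using this chain in (3), we obtain for every $x$

$$\widehat f(x)\ge f(y)+\langle y^*,x-y\rangle-\frac1n\langle y^*-x_0^*,y-x_0\rangle.$$

Since $y$ and $y^*$ do not depend on $n$, letting $n\to\infty$ yields

$$\widehat f(x)\ge f(y)+\langle y^*,x-y\rangle\ge b(y)+\langle y^*,x-y\rangle=b(x).$$

Now let $a$ be any affine minorant of $f$, and let $b$ be an admissible one. By Lemma 3(ii) and what we have just proved, $\widehat f\ge(1-t)a+tb$ for all $t\in(0,1]$. Letting $t\to0$ gives $\widehat f\ge a$. The conclusion follows from (1) and (4). $\square$

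As in [2, Corollary 7], it follows that the subdifferential determines the closed convex hull up to a constant.

**Corollary 5** *Let $f$ and $h$ be proper lsc functions on $\mathbb{R}^d$, each having an admissible minorant (for instance, both epi-pointed). If $\partial f=\partial h$, then $\overline{\mathrm{co}}\,f$ and $\overline{\mathrm{co}}\,h$ differ by a constant.*

**Proof** With a common base point $x_0$, formula (3) gives $\widehat f-f(x_0)=\widehat h-h(x_0)$. Apply Theorem 4 to both functions. $\square$

Finally, the hypothesis used in the proof is strictly weaker than epi-pointedness.

**Example 6** Let $f(s,t)=\sqrt{|s|}+\frac12t^2$ on $\mathbb{R}^2$. The zero function is an admissible minorant, so Theorem 4 applies. However, $\sigma s-\sqrt{|s|}$ is unbounded above in $s$ whenever $\sigma\ne0$. Hence $\operatorname{dom}f^*\subseteq\{0\}\times\mathbb{R}$, and $f$ is not epi-pointed.
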